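# The Exact Forgetting Factor Threshold for Worst-Case Stability of Compressed Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which forgetting factors $\alpha$ guarantee $L_p$-stability of the compressed recursive least squares with forgetting factor (FFLS) algorithm. The regressors satisfy Guo's conditional excitation condition with block length $h$ and rate $\lambda$, and need not be independent or stationary. Under the restricted isometry and moment assumptions of Chen, Gan, Liu and Lü (2023), the known condition $\alpha>\lambda^{1/(48hd(2h-1)p)}$, with $d$ the compressed dimension, is replaced by $\alpha>\rho^{4/(3hp)}$, where $\rho\in(0,1)$ solves $\rho(1+h\rho)=(1+h)\lambda$. This condition is free of $d$. It is also necessary in the worst case, boundary included, once $\lambda$ exceeds an explicit value determined by $h$ and the sensing matrix. When the rows of that matrix are orthogonal and of equal length, this covers all feasible rates except possibly the smallest. The error bound is explicit, and its multiplying constant stays bounded as $\alpha\to1$. The same threshold holds for diffusion FFLS on a fixed network with a primitive weight matrix under cooperative excitation.

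**Keywords:** Stochastic dynamic system, compressive sensing, recursive least squares, forgetting factor, excitation condition, stability threshold

## 1. INTRODUCTION

Tracking a drifting parameter from noisy data is a basic task in identification, adaptive control and signal processing. The FFLS algorithm does so by discounting old data at a rate $\alpha$. A short memory follows the drift well, but it lets the gain grow when the data are uninformative for a while. It is therefore important to know how small $\alpha$ may be.

For deterministic, persistently exciting regressors, every $\alpha\in(0,1)$ is admissible; see Brüggemann and Bitmead (2021). Random regressors can lose excitation for arbitrarily long periods. Bittanti and Campi (1994) related the mean square error to the first moment of the matrix $P_t$ of the algorithm, and obtained a sufficient range of $\alpha$. Guo (1994) introduced a conditional excitation condition suited to feedback systems, with a block length $h$ and a rate $\lambda$. He proved that in dimension $d$ the $r$th moment of $P_t$ is bounded if $\alpha>\lambda^{1/(16hd(2h-1)r)}$. Guo, Ljung and Priouret (1993) analyzed the tracking error for $\alpha$ near one.

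For sparse systems, Xie and Guo (2020) ran adaptive filters on compressed regressors and then recovered the parameter by compressive sensing. Chen et al. (2023) applied this approach to FFLS. Using Guo's moment bound, they proved $L_p$-stability of the compressed error when

$$\alpha>\lambda^{1/(48hd(2h-1)p)}.\tag{1}$$

Li et al. (2024) treated the compressed Kalman filter. Gan et al. (2024) extended Guo's argument to diffusion FFLS, through a trace recursion whose contraction factor involves the diameter and the weights of the network. To our knowledge, the exact range of $\alpha$ under Guo's condition has not been identified in any of these settings.

In this paper we identify it. Let $\rho\in(0,1)$ be given by

$$\rho(1+h\rho)=(1+h)\lambda,\qquad\text{that is,}\qquad \rho=\frac{\sqrt{1+4h(1+h)\lambda}-1}{2h}.\tag{2}$$

Suppose that the excitation condition and a restricted isometry condition hold. Suppose also that the noise is bounded in $L_q$, and the regressors and parameters in $L_{2q}$, where $q\ge2$ and $q>p$. We prove that the error is $L_p$-stable whenever

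$$\alpha>\alpha^*:=\rho^{\frac2h\left(\frac1p-\frac1q\right)}.\tag{3}$$

Conversely, for each $\alpha\le\alpha^*$ we construct an unstable system satisfying the same assumptions, provided $\lambda$ lies in the range stated in Theorem 3. Chen et al. (2023) assume $q=3p$. In that case (3) enlarges the admissible range of $\log(1/\alpha)$ by a factor greater than $32d(2h-1)$. We also give an explicit error bound, a pathwise reconstruction bound, and an extension to fixed networks.

The proof combines two known tools. One is the trace-exponential method of Ahlswede and Winter (2002), used for adapted sequences by Tropp (2011). The other is the separation of a random product from its predictable counterpart, which Guo (1994) carries out with the Cauchy–Schwarz inequality. Our contribution is a weighted combination that loses nothing in the exponent, together with the construction showing that this exponent is exact.

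Section 2 collects notation and a recovery lemma, and Section 3 describes the model and the algorithm. Section 4 contains the results and their proofs. Section 5 compares the thresholds numerically, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the $\ell_1$-norm. Symmetric matrices are ordered by positive semidefiniteness. A vector is $s$-sparse if at most $s$ of its entries are nonzero. We use the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$ (Bhatia, 1997). The next two definitions follow Guo (1994).

**Definition 1.** For $p>0$, put $\|A\|_{L_p}=(\mathbb E\|A\|^p)^{1/p}$. A random sequence $\{A_t\}$ is $L_p$-stable if $\sup_t\|A_t\|_{L_p}<\infty$.

**Definition 2.** A random sequence $\{a_j\}$ with values in $[0,1)$ belongs to $S^0(\lambda)$, with constant $M_0\ge1$, if

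$$\mathbb E\prod_{j=k+1}^{k+n}(1-a_j)\le M_0\lambda^n\qquad\text{for all }k,n\ge0.$$

### 2.2 Compressive sensing theory

**Definition 3.** The restricted isometry constant $\delta_k$ of $M\in\mathbb R^{d\times m}$ is the least $\delta\ge 0$ such that $(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2$ for every $k$-sparse $x$.

We need a recovery bound that remains valid when the perturbation exceeds the tolerance of the decoder. Bounds of this type are known (Wojtaszczyk, 2010; Brugiapaglia and Adcock, 2018). We include a short proof, following Candès et al. (2006).

**Lemma 1.** Let $M$ have rank $d$ and satisfy $\delta_{3s}+3\delta_{4s}<2$. Put

$$C_s=\frac4{\sqrt{3(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}},\qquad Q=\Big(\frac{m}{s\,\lambda_{\min}(MM^T)}\Big)^{1/2}.$$

Let $x_0$ be $s$-sparse, $y\in\mathbb R^d$ and $C\ge0$. Every minimizer $x^*$ of $\|x\|_1$ subject to $\|Mx-y\|\le C$ satisfies

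$$\|x^*-x_0\|\le C_s\big(C+(1+Q)\|y-Mx_0\|\big).$$

**Proof.** Write $\varepsilon=\|y-Mx_0\|$, $v=x^*-x_0$, $a_-=\sqrt{1-\delta_{4s}}$ and $a_+=\sqrt{1+\delta_{3s}}$. The point $x_0+M^T(MM^T)^{-1}(y-Mx_0)$ is feasible, so $\|x^*\|_1\le\|x_0\|_1+\sqrt sQ\varepsilon$. With $T_0$ the support of $x_0$, this gives $\|v_{T_0^c}\|_1\le\|v_{T_0}\|_1+\sqrt sQ\varepsilon$.

Split $T_0^c$ into sets $T_1,T_2,\dots$ of size $3s$, the last possibly smaller, in decreasing order of $|v_i|$. Put $\eta=\|v_{T_0\cup T_1}\|$ and $S=\sum_{j\ge2}\|v_{T_j}\|$. Then

$$S\le\frac{\|v_{T_0^c}\|_1}{\sqrt{3s}}\le\frac{\eta+Q\varepsilon}{\sqrt3},\qquad C+\varepsilon\ge\|Mv\|\ge a_-\eta-a_+S.$$

Hence $(\sqrt3a_--a_+)\eta\le\sqrt3(C+\varepsilon)+a_+Q\varepsilon$, and

$$\|v\|\le\eta+S\le\frac{(1+\sqrt3)(C+\varepsilon)+(a_-+a_+)Q\varepsilon}{\sqrt3a_--a_+}.$$

Both coefficients in the numerator are at most $4$. ■

## 3. PROBLEM FORMULATION

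### 3.1 System Model

The observations are

$$y_t=\varphi_t^T\theta_t+w_t,\qquad t\ge0,\tag{4}$$

where $\varphi_t\in\mathbb R^m$ is $3s$-sparse, $\theta_t\in\mathbb R^m$ is $s$-sparse, and $w_t$ is noise. All three may be random. We write $\Delta\theta_t=\theta_t-\theta_{t-1}$.

### 3.2 Compressed FFLS algorithm

Fix a deterministic sensing matrix $M\in\mathbb R^{d\times m}$ with $4\le4s\le d\le m$. Put $\phi_t=M\varphi_t$ and $\zeta_t=M\theta_t$. Then

$$y_t=\phi_t^T\zeta_t+\bar w_t,\qquad \bar w_t=w_t+\varphi_t^T(I_m-M^TM)\theta_t.\tag{5}$$

We study the algorithm of Chen et al. (2023) without modification.

**Algorithm 1 (Compressed FFLS).** Choose $\alpha\in(0,1)$, $C\ge0$, and deterministic $\hat\zeta_0$ and $P_0>0$. For $t=0,1,\dots$:

*Step 1. Compression.* Compute $\phi_t=M\varphi_t$.

*Step 2. Estimation.* With $L_t=P_t\phi_t/(\alpha+\phi_t^TP_t\phi_t)$, set

$$\hat\zeta_{t+1}=\hat\zeta_t+L_t(y_t-\phi_t^T\hat\zeta_t),\qquad P_{t+1}=\alpha^{-1}(P_t-L_t\phi_t^TP_t).$$

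*Step 3. Reconstruction.* Let $\hat\theta_{t+1}$ be a measurable minimizer of $\|\theta\|_1$ subject to $\|M\theta-\hat\zeta_{t+1}\|\le C$.

By the matrix inversion formula, $L_t=P_{t+1}\phi_t$ and

$$P_{t+1}^{-1}=\alpha P_t^{-1}+\phi_t\phi_t^T,\qquad P_{t+1}^{-1}\hat\zeta_{t+1}=\alpha P_t^{-1}\hat\zeta_t+\phi_ty_t.\tag{6}$$

The compressed error is $\tilde\zeta_t=\zeta_t-\hat\zeta_t$.

## 4. STABILITY ANALYSIS

### 4.1 Assumptions and bounds on $P_t$

For an integer $h\ge1$, block $j\ge0$ consists of the times $jh+1,\dots,(j+1)h$. Define

$$\Psi_t=\frac{\phi_t\phi_t^T}{1+\|\phi_t\|^2},\qquad X_j=\frac1h\sum_{t=jh+1}^{(j+1)h}\Psi_t,\qquad\kappa=\frac h{1+h}.$$

The two assumptions are those of Chen et al. (2023).

**Assumption 1 (Compressed excitation).** The regressors $\phi_t$ are adapted to a filtration $\{\mathcal F_t\}$. For some $h\ge1$ and $\lambda\in(0,1)$, the sequence

$$\lambda_j=\kappa\,\lambda_{\min}\big(\mathbb E[X_j\mid\mathcal F_{jh}]\big)$$

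belongs to $S^0(\lambda)$, with constant $M_0$.

**Assumption 2.** The matrix $M$ satisfies $\delta_{3s}+3\delta_{4s}<2$.

**Remark 1.** Since $\operatorname{tr}X_j\le1$, we have $\lambda_j\le\kappa/d$. Assumption 1 therefore forces $\lambda\ge1-\kappa/d$. It also forces $M$ to have rank $d$. Equation (2) can be written as $\rho(1-\kappa+\kappa\rho)=\lambda$, which shows that $\lambda<\rho<\sqrt\lambda$.

We use the constants

$$K=\max\{d,M_0\},\qquad\chi=\frac{\log\rho}{h\log\alpha},\qquad b=\frac2{h\chi},\qquad\Gamma=eK^{1/\chi}\alpha^{-3h}.$$

Note that $\alpha^{h\chi}=\rho$. Apart from $\{\lambda_j\}\in S^0(\lambda)$, the next two lemmas use only that $d\ge2$ and that the $\Psi_t$ are adapted, positive semidefinite and of trace at most one.

**Lemma 2.** Let Assumption 1 hold. Let $k\ge0$, and let $1\le\tau_1\le\dots\le\tau_n$ be deterministic. Put

$$Y=\lambda_{\min}\Big(\sum_{i=1}^n\tau_iX_{k+i}\Big),\qquad\Sigma=\sum_{i=1}^ne^{-\tau_i}.$$

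Then $\mathbb E\,e^{-Y/2}\le K\rho^{\,n-4\Sigma}$.

**Proof.** Set $\varepsilon_i=e^{-\tau_i}$ and

$$S_i=\sum_{l=1}^i\tau_lX_{k+l},\qquad z_i=1-(1-\varepsilon_i)\frac{\lambda_{k+i}}\kappa,\qquad U=\prod_{i=1}^nz_i.$$

Then $z_i\in[\varepsilon_i,1]$, and both $z_i$ and $S_{i-1}$ are $\mathcal F_{(k+i)h}$-measurable.

Since $0\le X_{k+i}\le I$, convexity gives $e^{-\tau_iX_{k+i}}\le I-(1-\varepsilon_i)X_{k+i}$. By the Golden–Thompson inequality,

$$\mathbb E\big[\operatorname{tr}e^{-S_i}\mid\mathcal F_{(k+i)h}\big]\le z_i\operatorname{tr}e^{-S_{i-1}}.$$

Iterating this and using $e^{-Y}\le\operatorname{tr}e^{-S_n}$, we obtain

$$\mathbb E[e^{-Y}/U]\le d.\tag{7}$$

We next bound a suitable moment of $U$. Let $\omega=h\rho/(1+h\rho)$. For $z>0$, the weighted arithmetic–geometric mean inequality gives

$$\Big(\frac z\rho\Big)^\omega\le1-\omega+\omega\frac z\rho=\frac\rho\lambda(1-\kappa+\kappa z).\tag{8}$$

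For $0\le x\le1/2$ and $\varepsilon\ge0$,

$$1-x+\varepsilon x\le(1-x)e^{2\varepsilon x}\le(1-x)^{1-2\varepsilon}.$$

We have $1-\kappa+\kappa z_i=1-\lambda_{k+i}+\varepsilon_i\lambda_{k+i}$ and $\lambda_{k+i}\le1/2$. Therefore

$$U^\omega\le\Big(\frac{\rho^{1+\omega}}\lambda\Big)^n\prod_{i=1}^n(1-\lambda_{k+i})^{p_i},\qquad p_i=1-2\varepsilon_i.$$

With $p_0=0$, the exponents satisfy $p_0\le p_1\le\dots\le p_n\le1$. Hölder's inequality and Assumption 1 give

$$\mathbb E\prod_{i=1}^n(1-\lambda_{k+i})^{p_i}=\mathbb E\prod_{l=1}^n\Big[\prod_{i=l}^n(1-\lambda_{k+i})\Big]^{p_l-p_{l-1}}\le\prod_{l=1}^n\big(M_0\lambda^{n-l+1}\big)^{p_l-p_{l-1}}\le M_0\lambda^{n-2\Sigma}.$$

Since $\lambda\ge\rho^2$, it follows that

$$\mathbb EU^\omega\le M_0\rho^{(1+\omega)n-4\Sigma}.\tag{9}$$

Finally, let $\nu=\omega/(1+\omega)<1/2$, so that $\omega(1-\nu)=\nu$ and $(1+\omega)(1-\nu)=1$. By (7), (9) and Hölder's inequality,

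$$\mathbb Ee^{-Y/2}\le\mathbb E\big[(e^{-Y}/U)^\nu(U^\omega)^{1-\nu}\big]\le d^\nu M_0^{1-\nu}\rho^{\,n-4(1-\nu)\Sigma}\le K\rho^{\,n-4\Sigma}.\qquad■$$

**Lemma 3.** Let Assumption 1 hold and let $\alpha\in(0,1)$. For deterministic $H_0>0$, define $H_{t+1}=\alpha H_t+\Psi_t$. Then

$$\mathbb P\{\|H_t^{-1}\|\ge x\}\le(\Gamma b/x)^\chi\qquad\text{for }0<x\le b\alpha^{-t}.\tag{10}$$

For $0<r<\chi$,

$$\mathbb E\|H_t^{-1}\|^r\le\frac{(\Gamma b)^r}{1-r/\chi}+\Gamma^\chi\|H_0^{-1}\|^r\alpha^{(\chi-r)t}.\tag{11}$$

With $H_0=P_0^{-1}$, both bounds also hold for $P_t$ in place of $H_t^{-1}$.

**Proof.** Write $x=b\alpha^{-hy}$ with $y\le t/h$. The right side of (10) equals $Ke^\chi\rho^{y-3}$. This is at least one if $y\le2$, so assume $y>2$.

Put $n=\lceil y\rceil-2$ and $k=\lceil t/h\rceil-2-n$. Then $n\ge1$, $k\ge0$, and

$$(k+n+1)h<t\le(k+n+2)h.$$

Thus blocks $k+1,\dots,k+n$ all end before time $t$. Each $\Psi_l$ in block $k+i$ enters $H_t$ with weight $\alpha^{t-1-l}\ge\alpha^{(n+2-i)h}$. With $\tau_i=2\alpha^{-(i-1)h}$, this gives

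$$H_t\ge\frac h2\,\alpha^{(n+1)h}\sum_{i=1}^n\tau_iX_{k+i}.$$

Let $Y$ be as in Lemma 2. If $Y>\chi$, then $\|H_t^{-1}\|<b\alpha^{-(n+1)h}\le x$.

Put $\mu=h\log(1/\alpha)$. Since $\tau_i\ge2+2\mu(i-1)$,

$$4\Sigma\le\frac{4e^{-2}}{1-e^{-2\mu}}\le1+\frac1{2\mu},\qquad\text{so}\qquad\rho^{-4\Sigma}\le\rho^{-1}e^{\chi/2}.$$

Markov's inequality and Lemma 2 now yield

$$\mathbb P\{Y\le\chi\}\le Ke^\chi\rho^{n-1}\le Ke^\chi\rho^{y-3}.$$

This proves (10).

By (10), the $r$th moment of $\min\{\|H_t^{-1}\|,b\alpha^{-t}\}$ is at most

$$\int_0^\infty rx^{r-1}\min\{1,(\Gamma b/x)^\chi\}\,dx=\frac{(\Gamma b)^r}{1-r/\chi}.$$

The event $\{\|H_t^{-1}\|\ge b\alpha^{-t}\}$ has probability at most $\Gamma^\chi\alpha^{\chi t}$, and $\|H_t^{-1}\|\le\alpha^{-t}\|H_0^{-1}\|$ always holds. This proves (11). The last assertion follows from (6), which gives $P_t^{-1}\ge H_t$. ■

### 4.2 Tracking error bounds

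Fix finite exponents with

$$0<p<q,\qquad q\ge2,\qquad q_1,q_2>q,\qquad\frac1{q_1}+\frac1{q_2}=\frac1q.$$

Define $r$ by $\frac1{2r}=\frac1p-\frac1q$. Then $\alpha^*=\rho^{1/(hr)}$, and (3) is equivalent to $\chi>r$.

**Theorem 1.** Consider model (4) and Algorithm 1 under Assumptions 1 and 2. Suppose that

$$W=\sup_t\|w_t\|_{L_q},\qquad\Phi=\sup_t\|\phi_t\|_{L_{q_1}},\qquad\Theta=\sup_t\|\theta_t\|_{L_{q_2}}$$

are finite, and let $\Xi=\sup_t\|\Delta\theta_t\|_{L_{q_2}}$. If $\alpha^*<\alpha<1$, then $\{\tilde\zeta_t\}$ is $L_p$-stable and

$$\limsup_t\|\tilde\zeta_t\|_{L_p}\le c(\alpha)\,\sigma,\tag{12}$$

where

$$\sigma=W+\frac{\delta_{4s}}{\sqrt{1-\delta_{4s}}}\Phi\Theta+\frac{2\Phi\Xi}{1-\alpha},\qquad c(\alpha)=\Big(1-\frac r\chi\Big)^{-\frac1{2r}}\Big(\frac{\Gamma b}{1-\alpha}\Big)^{\frac12}.$$

The function $c$ is decreasing on $(\alpha^*,1)$, and

$$\lim_{\alpha\to1}c(\alpha)=\Big(\frac{2e}{\log(1/\rho)}\Big)^{1/2}\le\Big(\frac{4e}{1-\lambda}\Big)^{1/2}.\tag{13}$$

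**Proof.** Consider the quadratic function

$$V_t(z)=\alpha^t(z-\hat\zeta_0)^TP_0^{-1}(z-\hat\zeta_0)+\sum_{k=0}^{t-1}\alpha^{t-1-k}(y_k-\phi_k^Tz)^2.$$

By (6), its Hessian is $2P_t^{-1}$ and its minimizer is $\hat\zeta_t$. Hence $V_t(\zeta_t)=V_t(\hat\zeta_t)+\tilde\zeta_t^TP_t^{-1}\tilde\zeta_t$. Since $V_t\ge0$,

$$\|\tilde\zeta_t\|^2\le\|P_t\|\,V_t(\zeta_t).\tag{14}$$

The supports of $\varphi_k$ and $\theta_k$ together contain at most $4s$ indices. The corresponding principal submatrix of $I_m-M^TM$ has norm at most $\delta_{4s}$. Thus

$$|\bar w_k|\le|w_k|+\delta_{4s}\|\varphi_k\|\|\theta_k\|\le|w_k|+\frac{\delta_{4s}}{\sqrt{1-\delta_{4s}}}\|\phi_k\|\|\theta_k\|.$$

Each $\Delta\theta_l$ is $2s$-sparse, so $\|M\Delta\theta_l\|\le\sqrt2\|\Delta\theta_l\|$. By (5),

$$y_k-\phi_k^T\zeta_t=\bar w_k-\phi_k^T\sum_{l=k+1}^tM\Delta\theta_l.$$

Hölder's inequality gives $\|y_k-\phi_k^T\zeta_t\|_{L_q}\le\sigma_1+(t-k)\sigma_2$, where

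$$\sigma_1=W+\frac{\delta_{4s}}{\sqrt{1-\delta_{4s}}}\Phi\Theta,\qquad\sigma_2=\sqrt2\,\Phi\Xi.$$

We apply Minkowski's inequality first in $L_{q/2}$ and then to the sum over $j$, using $\sum_{j\ge1}\alpha^{j-1}j^2\le2(1-\alpha)^{-3}$. The result is

$$\|V_t(\zeta_t)\|_{L_{q/2}}\le O(\alpha^t)+\sum_{j\ge1}\alpha^{j-1}(\sigma_1+j\sigma_2)^2\le O(\alpha^t)+\frac{\sigma^2}{1-\alpha}.\tag{15}$$

By (14) and Hölder's inequality,

$$\|\tilde\zeta_t\|_{L_p}^2\le\|P_t\|_{L_r}\|V_t(\zeta_t)\|_{L_{q/2}}.$$

Since $\chi>r$, (11) and (15) give $L_p$-stability and (12).

As $\alpha\uparrow1$, $\chi$ increases to infinity and $\Gamma$ decreases to $e$. Also,

$$\frac b{1-\alpha}=\frac{2\log(1/\alpha)}{(1-\alpha)\log(1/\rho)}$$

decreases to $2/\log(1/\rho)$. This proves the monotonicity and the limit. The inequality in (13) follows from $2\log(1/\rho)\ge\log(1/\lambda)\ge1-\lambda$. ■

**Remark 2.** Theorem 1 contains Theorem 1 of Chen et al. (2023). Their hypotheses permit $q=3p$ and $q_1=q_2=6p$, for which

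$$\alpha^*=\rho^{4/(3hp)}<\lambda^{2/(3hp)}.$$

The last exponent is $32d(2h-1)$ times the exponent in (1). Their bound is a constant multiple of

$$\sigma_{3p}=\sup_t\Big(\frac{3\delta_{4s}}{\sqrt{1-\delta_{4s}}}\|\theta_t\|_{L_{6p}}+\|w_t\|_{L_{3p}}+\sqrt{1+\delta_{4s}}\|\Delta\theta_{t+1}\|_{L_{3p}}\Big).$$

For $d<m$ we have $\delta_{4s}>0$. As $\Xi\le2\Theta$, (12) implies a bound of that form for all $\alpha>\rho^{4/(3hp)}$. The choice $(q,q_1,q_2)=(2p,6p,3p)$ gives such a bound for $\alpha>\rho^{1/(hp)}$ with no appeal to $\delta_{4s}>0$.

**Remark 3.** Sparsity enters the proof only through the bounds on $\bar w_k$ and $M\Delta\theta_l$. With $M=I_m$ and $m\ge2$, Theorem 1 therefore holds for ordinary FFLS without any sparsity, and the term in $\Theta$ disappears.

For $d<m$ that term cannot be dropped. Let $\varphi_t$ cycle through the coordinate vectors of $d$ independent columns of $M$, and let $\theta_t$ be supported on another coordinate. Assumption 1 holds with $h=d$, but the data do not depend on $\theta_t$.

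We turn to the original parameter. Chen et al. (2023) apply a recovery lemma that requires $\|\tilde\zeta_t\|\le C$ on the sample path. An $L_p$ bound does not ensure this. Lemma 1 removes the requirement, at the cost of the factor $1+Q$.

**Theorem 2.** Under the conditions of Theorem 1, $\{\theta_t-\hat\theta_t\}$ is $L_p$-stable for every $C\ge0$. If $p\ge1$, then

$$\limsup_t\|\theta_t-\hat\theta_t\|_{L_p}\le C_s\big(C+(1+Q)c(\alpha)\sigma\big).$$

**Proof.** By Lemma 1, on every sample path,

$$\|\theta_t-\hat\theta_t\|\le C_s\big(C+(1+Q)\|\tilde\zeta_t\|\big).\tag{16}$$

Now apply Theorem 1. ■

The first corollary gives a probability bound for every forgetting factor. It transfers to $\theta_t-\hat\theta_t$ through (16).

**Corollary 1.** Assume the conditions of Theorem 1, except that $\alpha\in(0,1)$ is arbitrary, and let $\sigma>0$. For every $\varepsilon\in(0,1)$,

$$\limsup_t\mathbb P\Big\{\|\tilde\zeta_t\|>\Big(\frac{\Gamma b}{1-\alpha}\Big)^{1/2}\sigma\,\varepsilon^{-\frac1{2\chi}-\frac1q}\Big\}\le2\varepsilon.$$

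**Proof.** For large $t$, (10) gives $\mathbb P\{\|P_t\|\ge\Gamma b\varepsilon^{-1/\chi}\}\le\varepsilon$. By (15) and Markov's inequality, the event $\{V_t(\zeta_t)>\sigma^2\varepsilon^{-2/q}/(1-\alpha)\}$ has probability at most $\varepsilon+o(1)$. Combine these with (14). ■

For martingale difference noise, we recover the classical $\sqrt{1-\alpha}$ noise term (cf. Guo et al., 1993) under the moment assumptions of Chen et al. (2023).

**Corollary 2.** In Theorem 1 take $p\ge1$, $q=3p$ and $q_1=q_2=6p$. Suppose that $w_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[w_t\mid\mathcal F_t]=0$. Fix $\alpha_0\in(\alpha^*,1)$. There is a constant $c_1$, depending only on $\alpha_0,\lambda,h,K,p$, such that for all $\alpha\in[\alpha_0,1)$,

$$\limsup_t\|\tilde\zeta_t\|_{L_p}\le c_1\Big(\sqrt{1-\alpha}\,(1+\Phi)W+\delta_{4s}\Phi\Theta+\frac{\Phi\Xi}{1-\alpha}\Big).$$

**Proof.** Assumption 2 gives $\delta_{4s}<2/3$, and we have $c(\alpha)\le c(\alpha_0)$. If $\chi<4p$, then $1-\alpha>1-\rho^{1/(4hp)}$, and (12) suffices.

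Let $\chi\ge4p$. By (6),

$$\tilde\zeta_t=\tilde\zeta_t^0-P_t\sum_{k<t}\alpha^{t-1-k}\phi_kw_k,$$

where $\tilde\zeta_t^0$ is the error for the same $\varphi_k,\theta_k$ and zero noise. Theorem 1 bounds $\tilde\zeta_t^0$. By (11), $\limsup_t\|P_t\|_{L_{2p}}\le2\Gamma b\le2c(\alpha_0)^2(1-\alpha)$.

For vector martingale differences $D_k$ and $\beta\ge2$, the inequality of Burkholder (1988) gives

$$\Big\|\sum_k D_k\Big\|_{L_\beta}\le(\beta-1)\Big(\sum_k\|D_k\|_{L_\beta}^2\Big)^{1/2}.$$

So the noise sum has $L_{2p}$-norm at most $(2p-1)\Phi W(1-\alpha)^{-1/2}$. The Cauchy–Schwarz inequality completes the proof. ■

### 4.3 Exactness of the threshold

Define

$$g=\frac{\lambda_{\min}(MM^T)}{\operatorname{tr}(MM^T)}\le\frac1d.$$

If $MM^T$ is a multiple of the identity, then $g=1/d$. By Remark 1, the next theorem then covers every feasible $\lambda$ except possibly the endpoint $1-\kappa/d$.

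**Theorem 3.** Let $M$ have rank $d$ and satisfy Assumption 2. Let $h\ge1$, $1-\kappa g<\lambda<1$ and $0<\alpha\le\alpha^*$. For any $\hat\zeta_0$, $P_0>0$ and $C\ge0$, there is a system (4) such that:

1. Assumption 1 holds with the given $h$ and $\lambda$;
2. $\theta_t\equiv0$, $\varphi_t$ is $2$-sparse, and $\{\phi_t\}$ is $L_\beta$-stable for every finite $\beta$;
3. $\{w_t\}$ is a martingale difference sequence with $\|w_t\|_{L_q}\le1$;
4. $\sup_t\|P_t\|_{L_r}=\sup_t\|\tilde\zeta_t\|_{L_p}=\sup_t\|\theta_t-\hat\theta_t\|_{L_p}=\infty$.

**Proof.** The regressors will alternate between bad periods, which miss one direction until their last block, and good periods of proportional length.

*Step 1: Construction.* Put $a=1-\rho$. Then $\lambda=\rho(1-\kappa a)$ and $a<1-\lambda<\kappa g\le1/4$. Moreover, $a(1+\kappa\rho)=1-\lambda<\kappa g$, so $g>a(1+\rho)$. Since $\rho>3/4$,

$$\rho g>a,\qquad a/\rho\le1/3.\tag{17}$$

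Choose $A\ge1$ so large that

$$\gamma:=\lambda^{-1}\Big(1-\frac{\kappa gA^2}{1+A^2}\Big)<1,$$

and choose an integer $N\ge1$ with $\gamma^N\le1/5$.

Let $m_1,\dots,m_m$ be the columns of $M$, which are nonzero by Assumption 2. Put $v_i=m_i/\|m_i\|$, $u=v_1$ and $\Pi=I-uu^T$. Let $\iota_0,\iota_1,\dots$ be independent indices, each equal to $i$ with probability $\pi_i=\|m_i\|^2/\operatorname{tr}(MM^T)$. Then $\mathbb E[v_{\iota_j}v_{\iota_j}^T]\ge gI$.

Independently, let $\{Z_j\}$ be a Markov chain on states $B_1,B_2,\dots$ and $G_1,G_2,\dots$, started at $Z_0=B_1$. From $B_i$ it moves to $B_{i+1}$ with probability $\rho$, and to $G_{Ni}$ with probability $a$. From $G_l$ it moves to $G_{l-1}$ if $l\ge2$, and to $B_1$ if $l=1$.

Set $\phi_0=0$. All regressors in block $j$ are equal to

$$\begin{cases}Av_{\iota_j},&\text{if }Z_j=G_l\text{ for some }l,\\ Ai\,u,&\text{if }Z_j=B_i,\ Z_{j+1}=G_{Ni},\\ Ai\,\Pi v_{\iota_j},&\text{if }Z_j=B_i,\ Z_{j+1}=B_{i+1},\end{cases}$$

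with one exception. Let $T_l=(N+1)l^2$ for $l\ge1$. If $j$ is one of the $T_l$, the third case occurs, and $\iota_j=1$, we replace the value $Ai\,\Pi v_1=0$ by $\alpha^{(i-1)h/2}u$.

Each regressor is a combination of at most two columns of $M$, so it equals $M\varphi_t$ for a $2$-sparse $\varphi_t$. Since $\mathbb P\{Z_j=B_i\}\le\rho^{i-1}$, all moments of $\phi_t$ are bounded in $t$. We take $\theta_t\equiv0$, which gives assertion 2.

Let $\xi_0,\xi_1,\dots$ be independent uniform signs, independent of everything above. Let $\mathcal F_0$ be trivial. For $t$ in block $j$, let $\mathcal F_t$ be generated by $Z_0,\dots,Z_{j+1}$, $\iota_0,\dots,\iota_j$ and $\xi_0,\dots,\xi_{t-1}$.

*Step 2: Excitation.* If $Z_j=G_l$, then $1-\lambda_j\le\gamma\lambda$. If $Z_j=B_i$, the exception only adds a positive semidefinite term, and (17) gives

$$\mathbb E[X_j\mid\mathcal F_{jh}]\ge\frac{i^2}{1+i^2}\big(auu^T+\rho g\Pi\big)\ge\frac{i^2}{1+i^2}\,aI.$$

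In that case $1-\lambda_j\le1-\kappa a+\kappa a/i^2\le(\lambda/\rho)(1+i^{-2})$. Thus $1-\lambda_j\le\lambda\psi(Z_j)$ in all cases, where

$$\psi(G_l)=\gamma,\qquad\psi(B_i)=\frac{1+i^{-2}}\rho.$$

By the Markov property, assertion 1 follows if

$$f_k(z)=\mathbb E\Big[\prod_{j=0}^{k-1}\psi(Z_j)\,\Big|\,Z_0=z\Big]$$

is bounded uniformly in $k$ and $z$.

Let $F_n=\max_{0\le k\le n}\sup_if_k(B_i)$. It is at least one, and it is finite because $\psi$ is bounded. The value $f_k(G_l)$ is $\gamma^k$ if $k\le l$, and $\gamma^lf_{k-l}(B_1)$ otherwise. For $k\le n$, therefore,

$$f_k(G_l)\le\min\{F_n,\ \gamma^k+\gamma^lF_n\}.$$

Starting from $B_i$, the chain first enters a $G$-state at step $j$ with probability $a\rho^{j-1}$. It has not done so by step $k$ with probability $\rho^k$. Using $\prod_{i\ge1}(1+i^{-2})<4$ and (17), we get for $k\le n$

$$f_k(B_i)\le4+\frac{4a}\rho\sum_{j=1}^kf_{k-j}(G_{N(i+j-1)})\le4+\frac43\sum_{j=1}^k\big(\gamma^{k-j}+\gamma^{Nj}F_n\big)\le4+\frac4{3(1-\gamma)}+\frac{F_n}3.$$

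Hence $F_n\le6+2/(1-\gamma)$ for all $n$, and assertion 1 holds.

*Step 3: Growth of the gain.* The time between visits to $B_1$ is $N+1$ times a geometric variable with success probability $a$. Consequently $\mathbb P\{Z_{(N+1)k}=B_1\}=a$ for every $k\ge1$.

Fix $l\ge2$, and put $T=T_l$ and $t=t_l:=Th+1$. For $n=(N+1)k$ with $1\le k\le l$, define the disjoint events

$$E_n=\{Z_T=B_{n+1},\ Z_{T+1}=B_{n+2},\ \iota_T=1\}.$$

Then $\mathbb P(E_n)=a\pi_1\rho^{n+1}$.

On $E_n$, the current bad period began at time $t_0=t-nh$. Since $T-n>T_{l-1}$, all regressors at times $t_0,\dots,t-1$ are orthogonal to $u$.

A regressor produced in state $B_i$ has norm at most $Ai$, and at least $i$ good blocks pass before the next visit to $B_1$. Regressors produced in $G$-states have norm $A$. So $\|\phi_{t_0-j}\|\le Aj$ for $1\le j\le t_0$, and (6) gives

$$\|P_{t_0}^{-1}\|\le R:=\|P_0^{-1}\|+2A^2(1-\alpha)^{-3}.$$

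Put $\varepsilon=\alpha^{nh/2}$. On $E_n$ we have $\phi_t=\varepsilon u$ and $u^TP_t^{-1}u\le\varepsilon^2R$. By the Cauchy–Schwarz inequality,

$$x:=\phi_t^TP_t\phi_t\ge\frac{\varepsilon^2}{u^TP_t^{-1}u}\ge\frac1R,\qquad\text{so}\qquad\|L_t\|\ge u^TL_t=\frac{x}{\varepsilon(\alpha+x)}\ge\frac1{\varepsilon(1+R)}.$$

The hypothesis $\alpha\le\alpha^*$ means $\rho\alpha^{-hr}\ge1$. Summing over the $l$ values of $n$ gives

$$\mathbb E\|L_{t_l}\|^{2r}\ge\frac{a\pi_1\rho}{(1+R)^{2r}}\sum_n(\rho\alpha^{-hr})^n\ge\frac{a\pi_1\rho}{(1+R)^{2r}}\,l\longrightarrow\infty.\tag{18}$$

By (6), $\phi_t^TP_{t+1}\phi_t\le1$, so $\|L_t\|^2\le\|P_{t+1}\|\le\alpha^{-t-1}\|P_0\|$. Each expectation in (18) is therefore finite, and $\sup_t\|P_t\|_{L_r}=\infty$.

*Step 4: The noise.* At the times $t=t_l$ with $l\ge2$, set

$$w_t=\xi_t\big(\|L_t\|/\|L_t\|_{L_{2r}}\big)^{2r/q},$$

and set $w_t=0$ at all other times. Assertion 3 holds. Since $p(1+2r/q)=2r$, we also have $\|L_tw_t\|_{L_p}=\|L_t\|_{L_{2r}}$ at $t=t_l$.

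In the identity $\hat\zeta_{t+1}=(I-L_t\phi_t^T)\hat\zeta_t+L_tw_t$, the first term is $\mathcal F_t$-measurable and $\xi_t$ is independent of $\mathcal F_t$. For any vectors $x,y$, at least one of $\|x+y\|$ and $\|x-y\|$ is at least $\|y\|$. Thus, along $t=t_l$,

$$\mathbb E\|\tilde\zeta_{t+1}\|^p\ge\tfrac12\|L_t\|_{L_{2r}}^p\longrightarrow\infty.$$

Finally, the constraint in Step 3 of Algorithm 1 gives $\|M\|\|\hat\theta_t\|\ge\|\hat\zeta_t\|-C$. This proves assertion 4. ■

**Remark 4.** The threshold is a worst-case one, and a particular system may be stable below it. Heavy noise tails are not the only cause of instability. Apply (18) with $r=p/2$ and take $w_t=\xi_t$. Independent noise of modulus one then gives an unbounded $L_p$ error whenever $\alpha\le\rho^{2/(hp)}$, which is the limit of $\alpha^*$ as $q\to\infty$.

**Remark 5.** For $1-\lambda\le\kappa g/3$, the limit (13) is optimal up to an absolute factor. In the notation above, take

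$$\phi_t=\Pi v_{\iota_t}+\varepsilon\xi_tu,\qquad w_t=\xi_t,\qquad\theta_t=0,\qquad 0<\varepsilon^2\le g,$$

with the natural filtration. Then $\sigma=1$, $\|\phi_t\|^2\le2$ and $\mathbb E[\phi_t\phi_t^T]\ge\varepsilon^2I$. So Assumption 1 holds with $\lambda=1-\kappa\varepsilon^2/3$.

Since $y_t=\phi_t^Tu/\varepsilon$, (6) gives $\hat\zeta_t-u/\varepsilon=\alpha^tP_tP_0^{-1}(\hat\zeta_0-u/\varepsilon)$. This tends to zero in probability by (10). Hence, for every $\alpha$,

$$\liminf_t\|\tilde\zeta_t\|_{L_p}\ge\frac1\varepsilon\ge\frac1{\sqrt{6(1-\lambda)}}.$$

### 4.4 Diffusion FFLS

Let $n$ sensors observe $y_{t,i}=\varphi_{t,i}^T\theta_t+w_{t,i}$ as in (4), and put $\phi_{t,i}=M\varphi_{t,i}$. Let $\mathcal A=(a_{ij})$ be a fixed stochastic matrix such that all entries of some power $\mathcal A^D$ are at least $a_0>0$. Applied to the compressed data, the algorithm of Gan et al. (2024) is

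$$P_{t+1,i}^{-1}=\sum_ja_{ij}\big(\alpha P_{t,j}^{-1}+\phi_{t,j}\phi_{t,j}^T\big),\qquad\hat\zeta_{t+1,i}=P_{t+1,i}\sum_ja_{ij}\big(\alpha P_{t,j}^{-1}\hat\zeta_{t,j}+\phi_{t,j}y_{t,j}\big),$$

with deterministic $\hat\zeta_{0,i}$ and $P_{0,i}>0$. Their cooperative excitation condition is Assumption 1 with

$$\Psi_t=\frac1n\sum_{j=1}^n\frac{\phi_{t,j}\phi_{t,j}^T}{1+\|\phi_{t,j}\|^2}.$$

**Theorem 4.** Assume cooperative excitation, Assumption 2, and the moment conditions of Theorem 1, with $W$ and $\Phi$ maximized over the sensors. If $\alpha^*<\alpha<1$, then the error of every sensor is $L_p$-stable and

$$\limsup_t\|\zeta_t-\hat\zeta_{t,i}\|_{L_p}\le\frac{c(\alpha)\sigma}{\sqrt{na_0\alpha^D}}.$$

If $M$ has rank $d$, $\lambda>1-\kappa g$ and $\alpha\le\alpha^*$, then on every such network there are data and initial values satisfying these assumptions for which no sensor has an $L_p$-stable error.

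**Proof.** Unrolling the recursion shows that $\hat\zeta_{t,i}$ minimizes

$$V_{t,i}(z)=\alpha^t\sum_j(\mathcal A^t)_{ij}(z-\hat\zeta_{0,j})^TP_{0,j}^{-1}(z-\hat\zeta_{0,j})+\sum_{k<t}\alpha^{t-1-k}\sum_j(\mathcal A^{t-k})_{ij}(y_{k,j}-\phi_{k,j}^Tz)^2,$$

whose Hessian is $2P_{t,i}^{-1}$. The rows of each power of $\mathcal A$ sum to one, so (14) and (15) hold at every sensor.

For $k\ge D$, all entries of $\mathcal A^k=\mathcal A^{k-D}\mathcal A^D$ are at least $a_0$. Take $H_0=n^{-1}\sum_jP_{0,j}^{-1}$ in Lemma 3. Then

$$P_{t,i}^{-1}\ge na_0\alpha^DH_{t-D}\qquad\text{for }t\ge D.$$

For $t<D$, $\|P_{t,i}\|$ has a deterministic bound. The first assertion now follows from (11) and Hölder's inequality, as in Theorem 1.

For the second, give all sensors the data of Theorem 3 and the same initial values. Each sensor then reproduces Algorithm 1. ■

As in Remark 3, the upper bound also applies to the uncompressed algorithm without sparsity when $m\ge2$. The network affects the size of the bound but not the threshold.

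## 5. NUMERICAL EXAMPLE

Take $p=2$, $q=6$ and $\lambda=0.99$. The table gives the upper limit on $1-\alpha$ under each condition. The entries are evaluations of (1) and (3), not simulation results.

| $d$ | $h$ | Condition (1) | Condition (3) |
|---|---|---|---|
| 20 | 1 | $5.23\times10^{-6}$ | $4.46\times10^{-3}$ |
| 20 | 5 | $1.16\times10^{-7}$ | $7.31\times10^{-4}$ |
| 40 | 5 | $5.82\times10^{-8}$ | $7.31\times10^{-4}$ |

In the first row, (1) demands a memory $1/(1-\alpha)$ of about $191{,}000$ samples, whereas $225$ samples suffice by Theorem 1. In all three rows $\lambda>1-\kappa/d$. So if $M$ satisfies Assumption 2 and $MM^T$ is a multiple of the identity, Theorem 3 shows that the last column cannot be increased.

## 6. CONCLUDING REMARKS

Under conditional excitation, restricted isometry and the stated moment bounds, compressed FFLS is $L_p$-stable for $\alpha>\rho^{\frac2h(\frac1p-\frac1q)}$. For $\lambda>1-\kappa g$, this condition is also necessary in the worst case. It involves neither the dimension nor, for the diffusion algorithm, the fixed network. Two questions are left open: the exact threshold for a given sensing matrix when $\lambda\le1-\kappa g$, and the threshold for the Markovian switching networks also considered by Gan et al. (2024).
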